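# A Speed Limit for Predicting Stochastic Particle Systems with Linearized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karris, Nikitopoulos, Kevrekidis, Lee, and Cloninger accelerate particle simulations by matching nearby snapshots with optimal transport, extrapolating along the matching, and letting the particles "burn in." We ask how large a speed-up this method can deliver for diffusing particles. The threshold is $1+\beta_*=4.591\ldots$, where $\log\beta_*=1+1/\beta_*$. Every smaller speed-up is attained by stable parameters, and for these we prove that the full particle algorithm converges for interacting diffusions on the torus in any dimension. With a suitable step size, its error equals the sampling error of $N$ particles up to logarithms. Above the threshold, first-order accuracy fails in every dimension. For Brownian particles on the line, the algorithm then creates spurious diffusion, and its error is at least an inverse power of $\log N$ uniformly in the step size. Accuracy $\varepsilon$ therefore requires at least $\exp(\varepsilon^{-c})$ particles.

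## 1 Introduction

This paper asks how much of a particle simulation can be replaced by optimal transport extrapolation. The algorithm of Karris, Nikitopoulos, Kevrekidis, Lee, and Cloninger [15] advances a cloud of $N$ stochastic particles by repeating three operations:

1. Run the micro-scale simulator for a burn-in time $H_R$.
2. Run it for a short burst, and estimate a velocity at each particle from optimal matchings between snapshots of the burst.
3. Move each particle with that velocity for a time $H$, without calling the simulator.

Its *speed-up* is the time advanced divided by the time simulated. The experiments in [15] achieve speed-ups between $1.8$ and $5.4$ and find the burn-in indispensable. The error analysis there concerns smooth curves of measures driven by Lipschitz vector fields. The particle algorithm and the role of the burn-in are left open.

A heuristic suggests what to expect. To first order, extrapolating positions along a matching is the same as extrapolating measures linearly. For Brownian particles and a very short burst, one cycle then multiplies the Fourier mode $\xi$ of the density by

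$$e^{-H_R|\xi|^2}\,(1-H|\xi|^2).$$

This stays in $[-1,1]$ exactly when $H\le\beta_*H_R$, where $\beta_*=3.591\ldots$. A particle cloud contains all frequencies, so shrinking $H$ and $H_R$ together does not avoid the condition.

The heuristic proves neither convergence nor failure. On the stable side, discrete optimal matchings are nonlocal and discontinuous in the data, and they must be controlled over a growing number of cycles. On the unstable side, the growing modes have wavelength of order $\sqrt H$ and their growth saturates. They could be invisible in the Wasserstein distance as $H\to0$. We show that the same threshold nevertheless governs the nonlinear particle algorithm, and that on the line the instability has a macroscopic effect.

### 1.1 Relation to Earlier Work

The scalar stability calculation, including the restriction of an extrapolation step to about $3.6$ times the damping time, goes back to the projective integrators of Gear and Kevrekidis [11, 12]. We claim no novelty for the constant itself. Extrapolation after sorting was used in [19], and optimal transport timesteppers were used to compute steady states in [22]. The principle that linear stability gives convergence to smooth solutions is due to Strang [21].

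Xu and Li [23, 24] showed that forward Euler without burn-in can fail for Wasserstein gradient flows through loss of regularity. Convergence is known for micro-macro methods that extrapolate finitely many moments [7, 17]. Li, Cheng, and Wong [18] recently found minimax rates for estimating the velocity from one burst and bounded the error of one forecast. We know of no published error bound for the iterated particle algorithm of [15].

E and Vanden-Eijnden [8] observed that extrapolation amplifies sampling noise. That effect disappears with polynomially many samples, whereas the one proved here does not.

### 1.2 Major Contributions

- We prove that every stable version of the algorithm, including the averaged centered differences of [15], converges in $W_\infty$ for interacting diffusions on the torus. It attains the sampling rate up to logarithms (Theorem 3.1).
- We prove that this error bound fails for every unstable version, in every dimension (Theorem 3.2). With Proposition 2.2, this identifies $1+\beta_*$ as the speed limit.
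- For Brownian particles on the line, we prove that the instability persists from every initial configuration (Theorem 4.1). It forces an error of at least an inverse power of $\log N$ (Theorem 4.2). This holds for every step size with forward differences, and for step sizes above $N^{-2+\epsilon}$ with centered differences.

## 2 Preliminaries

### 2.1 Optimal Transport Background

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or on $\mathbb R$. We write $W_p$ for the Wasserstein distances, $1\le p\le\infty$, and "optimal" refers to the quadratic cost. The heat semigroup $P_t=e^{t\Delta}$ has kernel $p_t$. Constants $c,C>0$ never depend on the number of particles or on the step size. We use four standard facts.

**(F1)** On $\mathbb R$, the monotone coupling is optimal for every $W_p$, and $W_1$ is the $L^1$ distance between distribution functions.

**(F2)** Lift an optimal plan on $\mathbb T^d$ to pairs $(x,y)$ of nearest representatives. There is a periodic $\psi$ such that $\Psi=|x|^2/2+\psi$ is convex and $y\in\partial\Psi(x)$ on the support of the plan [5].

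**(F3)** If $f_0,f_1\ge\lambda>0$ are smooth densities on $\mathbb T^d$ and $f_0-f_1=\nabla\cdot J$ with $J$ smooth, then $W_\infty(f_0,f_1)\le\|J\|_\infty/\lambda$. This follows by flowing along $J/((1-t)f_0+tf_1)$, as in [6].

**(F4)** (Jörgens–Calabi–Pogorelov; see [3, 10].) A convex $\Psi:\mathbb R^d\to\mathbb R$ with $|\partial\Psi(E)|=|E|$ for all Borel sets $E$ is a quadratic polynomial.

### 2.2 Timesteppers and Their Amplification Factors

**Definition 2.1.** A *timestepper* consists of distinct times $s_0,\dots,s_m>0$, with $m\geq1$ and $s_m$ the largest, and real weights $c_0,\dots,c_m$ such that

$$c_m\neq0,\qquad \sum_jc_j=\sum_jc_js_j=1.$$

A step of size $\tau$ maps an $N$-point empirical measure $\mu_n$ to $\mu_{n+1}$ as follows. Run the particle system from $\mu_n$ with fresh noise, and let $\nu_n^j$ be its empirical measure at time $s_j\tau$. Label the atoms $x^j_{n,i}$ of $\nu^j_n$ so that $x^0_{n,i}\mapsto x^j_{n,i}$ is an optimal matching, using nearest representatives on the torus and breaking ties measurably. Set

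$$z_{n,i}=\sum_jc_jx^j_{n,i},\qquad \mu_{n+1}=\frac1N\sum_{i=1}^N\delta_{z_{n,i}}.$$

The *speed-up* is $1/s_m$. The *amplification factor* is $g(\lambda)=\sum_jc_je^{-s_j\lambda}$. The timestepper is *stable* if $|g(\lambda)|<1$ for all $\lambda>0$, and *unstable* if $\gamma:=\max_{\lambda\ge0}|g(\lambda)|>1$.

Both algorithms of [15], with burn-in, have this form.

- The *forward scheme* has $\tau=H_R+H$. Its base snapshot $\nu^0$ is at time $H_R$ with weight $1-H/h$, and its other snapshot is at $H_R+h$ with weight $H/h$.
- The *centered scheme* has $\tau=H_R+kh+H$. Its base snapshot is at $H_R+kh$ with weight $1$. The others are at $H_R+kh\pm jh$ with weights $\pm H/(2kjh)$, for $1\le j\le k$.

We keep $k$ and the ratios $h:H:H_R$ fixed as $\tau$ varies, and we treat the simulator as exact. As in [15], only simulated time counts as cost.

**Proposition 2.2.** *A forward or centered scheme with speed-up at least $1+\beta_*$ is unstable. For each type, and each $k$, there are stable schemes with any speed-up in $(1,1+\beta_*)$.*

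*Proof.* In both cases $g(\tau\lambda)=e^{-H_0\lambda}(1-H_1\sigma(\lambda))$ with $H_0+H_1=\tau$, where

$$H_0=H_R+h,\quad\sigma=\frac{e^{h\lambda}-1}h\qquad\text{or}\qquad H_0=H_R+kh,\quad\sigma=\frac1k\sum_{j=1}^k\frac{\sinh(jh\lambda)}{jh}.$$

The speed-up is at most $1+\beta$, where $\beta=H_1/H_0$. Suppose $\beta\ge\beta_*$. Since $\sigma(\lambda)>\lambda$, the choice $\lambda=1/H_0+1/H_1$ gives $g(\tau\lambda)<-\beta e^{-1-1/\beta}\le-1$.

Conversely, fix $H_R$ and a speed-up $1+\beta$ with $0<\beta<\beta_*$, and let $h\to0$. Then $g<1$ on $(0,\infty)$. Also $g(\tau\lambda)$ converges uniformly to $e^{-H_R\lambda}(1-\beta H_R\lambda)$, whose minimum is $-\beta e^{-1-1/\beta}>-1$. ∎

All our proofs start from the identity

$$\mu_{n+1}=\sum_jc_j\nu_n^j+\mathcal R_n,\qquad\langle\mathcal R_n,\phi\rangle=\frac1N\sum_i\Big[\phi(z_{n,i})-\sum_jc_j\phi(x^j_{n,i})\Big].\tag{1}$$

Each bracket vanishes when $\phi$ is affine, so $\mathcal R_n$ is quadratic in the matching displacements.

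## 3 Convergence and Its Failure on the Torus

Let $K:\mathbb T^d\times\mathbb T^d\to\mathbb R^d$ be smooth, and put $b[\mu](x)=\int K(x,y)\,d\mu(y)$. The simulator solves

$$dX_i=b\Big[\frac1N\sum_l\delta_{X_l}\Big](X_i)\,dt+\sqrt2\,d\mathsf B_i,$$

with independent Brownian motions $\mathsf B_i$. This includes Langevin dynamics. The curve to be predicted solves $\partial_t\rho=\Delta\rho-\nabla\cdot(b[\rho]\rho)$, with $\rho_0$ smooth and positive. Let $\mu_0$ be the empirical measure of $N$ independent samples from $\rho_0$, and set

$$r_N=N^{-1/\max(d,2)}.$$

**Theorem 3.1.** *If the timestepper is stable, then for all $N\geq 1$ and $0<\tau\le1/2$,*

$$\mathbb E\max_{n\tau\le T}W_\infty(\mu_n,\rho_{n\tau})\le C|\log\tau|^{12}\Big(\tau+\frac{r_N^2}\tau\Big).$$

*The constant depends only on the timestepper, $d$, $T$, $K$, and a bound for $\|\log\rho_0\|_{C^5}$.*

The choice $\tau=r_N$ gives error $O(r_N\log^{12}N)$. Up to logarithms, this is the error of $N$ exact samples from the solution.

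**Theorem 3.2.** *Let the timestepper be unstable, let $K=0$, and fix $p\ge3$. For every small $\tau$ there is $\xi\in2\pi\mathbb Z^d$, with $|\xi|\le C\tau^{-1/2}$, for which the following holds. If $\rho_0=1+\tau^p\cos(\xi\cdot x)$ and $r_N\le\tau^{2p+1}$, then with probability at least $1-\tau$,*

$$W_1(\mu_n,\rho_{n\tau})\ge c\sqrt\tau\,|\log\tau|^{-3}\qquad\text{for some }n\le C|\log\tau|.$$

These initial densities tend to $1$ in $C^5$, so Theorem 3.1 is false for every unstable timestepper. We prove both theorems after four lemmas.

### 3.1 Uniform Bounds on Optimal Matchings

The first lemma is a version of the minimax matching bounds of [16, 20] for points that are not identically distributed. We use the smoothing method of Ambrosio, Stra, and Trevisan [1].

**Lemma 3.3.** *Let $\nu$ be the empirical measure of $N$ independent points whose average law has a smooth density $f$ with $1/C_0\le f\le C_0$. If $r\geq r_N$ is sufficiently small, then $W_\infty(\nu,f)\le Cr|\log r|$ with probability at least $1-r^4$.*

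*Proof.* Put $\ell=|\log r|$. Let $\chi$ be a standard mollifier of radius $r\ell$, and let $\chi_1=\nabla\Delta^{-1}(\chi-1)$, so that $|\chi_1(x)|\le C(|x|+r\ell)^{1-d}$. Both kernels have Lipschitz constant at most $r^{-C}$. Bernstein's inequality and a union bound over a grid with $r^{-C}$ points give, with the stated probability,

$$\|\varphi*(\nu-f)\|_\infty\le C\big(\|\varphi\|_2\sqrt{\ell/N}+\|\varphi\|_\infty\,\ell/N\big),\qquad\varphi\in\{\chi,\chi_1\}.$$

Since $N\ge r^{-\max(d,2)}$, the right side is at most $C\ell^{-1/2}$ for $\chi$ and $Cr\ell$ for $\chi_1$. Thus $\chi*\nu$ is bounded below, and (F3) gives $W_\infty(\chi*\nu,\chi*f)\le Cr\ell$. Mollification moves mass by at most $r\ell$. ∎

Optimality controls only the mean square displacement, but we need the largest one. The next lemma is in the spirit of the linearization theory of Goldman, Huesmann, and Otto [13]. We give a compactness proof.

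**Lemma 3.4.** *Let $\rho$ be a probability density with $\|\log\rho\|_{C^2}\le C_0$. There are $\epsilon_0,C>0$, depending only on $C_0$ and $d$, with the following property. Suppose $0<\delta\le\epsilon_0$, and $f$ is a probability density with*

$$\|f-\rho\|_\infty\le\epsilon_0/|\log\delta|,\qquad W_\infty(\mu,f)\le\delta,\qquad W_\infty(\nu,f)\le\delta.$$

*Then every optimal plan from $\mu$ to $\nu$ moves mass by at most $C\delta|\log\delta|$.*

*Proof.* Take $\psi,\Psi$ from (F2), and write $\partial\psi(x)=\partial\Psi(x)-x$. All displacements are at most $D=\|\nabla\psi\|_\infty$, and $D\le\sqrt d$ by periodicity and convexity. We may assume $D\ge\delta|\log\delta|$.

*Step 1: Rigidity.* Given $R,\epsilon>0$, we claim that for small enough $\epsilon_0$,

$$D\le\epsilon\quad\text{and}\quad\operatorname{diam}\partial\psi(B(x,RD))\le\epsilon D\ \text{ for all }x.\tag{2}$$

Consider a sequence of data with $\epsilon_0\to0$, and pass to subsequences freely. Recall that if convex functions converge to a $C^1$ limit, their subgradients converge locally uniformly.

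The plans have cost at most $4\delta^2$, so they converge to the diagonal plan of a positive density. Any limit of the $\psi$, normalized by $\psi(0)=0$, is therefore constant. Hence $D\to0$.

Next take arbitrary centers $x$ and rescale to

$$\widetilde\Psi(y)=|y|^2/2+D^{-2}\big(\psi(x+Dy)-\psi(x)\big).$$

These functions converge locally uniformly to some $\Psi_\infty$, and $\Psi_\infty-|y|^2/2$ is $1$-Lipschitz. Rescale the periodic lifts of the plans in the same way, and divide their masses by $D^d\rho(x)$. Their displacements are at most $1$, and $\delta/D\to0$. They therefore converge vaguely to a coupling of Lebesgue measure with itself, supported on the graph of $\partial\Psi_\infty$.

The Legendre transform $\Psi_\infty^*$ is finite and hence differentiable almost everywhere. It follows that

$$|\partial\Psi_\infty(E)|=|\{\nabla\Psi_\infty^*\in E\}|=|E|.$$

By (F4), the Lipschitz function $\Psi_\infty-|y|^2/2$ is affine. Convergence of subgradients proves (2).

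*Step 2: A linear equation for $\psi$.* Write $[\varphi]=\int\sup_{B(x,5D)}|\varphi|\,dx$ and $o(x)=\operatorname{diam}\partial\psi(\overline B(x,\delta))$. Apply the interior gradient bound for convex functions [9, §6.3] to $\Psi$ minus an affine function, and then apply Poincaré's inequality twice. This gives

$$o(x)\le2\delta+C\delta^{1-d}\,\Delta\Psi(B(x,4\delta)),$$

where $\Delta\Psi$ is a nonnegative measure. (Similar estimates appear in [4].) Since $|\nabla\psi|\le D$, every ball of radius $D$ has $\Delta\Psi$-measure at most $CD^d$. Fubini's theorem yields

$$\int o\,|\varphi|\le C\delta[\varphi].\tag{3}$$

Glue the plan $(x,y)$ to a point $x'$ of law $f$ with $|x-x'|\le\delta$. Then $|y-x-\nabla\psi(x')|\le o(x')$. For smooth $\phi$,

$$|\phi(y)-\phi(x)-\nabla\phi(x')\cdot\nabla\psi(x')|\le o(x')|\nabla\phi(x')|+CD^2\sup_{B(x',2D)}|\nabla^2\phi|.$$

The $W_\infty$ hypotheses also give $|\int\phi\,d(\nu-\mu)|\le C\delta[\nabla\phi]$. Integrating, using (3), and replacing $f$ by $\rho$, we obtain

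$$\Big|\int\rho\,\nabla\psi\cdot\nabla\phi\Big|\le C\Big(\delta+\frac{\epsilon_0D}{|\log\delta|}\Big)[\nabla\phi]+CD^2[\nabla^2\phi].\tag{4}$$

The same coupling shows that $\|\nabla\psi\|_1\le C(W_2(\mu,\nu)+\int o)\le C\delta$.

*Step 3: Absorption.* Let $M\ge1$ and $\eta\le1$ be constants to be chosen. By (2), we may assume $MD<\eta$. For a point $x_0$ and a coordinate $i$, put

$$\chi=\int_{(MD)^2}^{\eta^2}(\partial_ip_t)(x_0-\cdot)\,dt.$$

Then $\int\nabla\psi\cdot\nabla\chi=\partial_i(P_{(MD)^2}\psi-P_{\eta^2}\psi)(x_0)$. Gaussian bounds give

$$[\chi]\le C\eta,\qquad[\nabla\chi]\le C\log\frac1{MD}\le C|\log\delta|,\qquad[\nabla^2\chi]\le\frac C{MD}.$$

Use $\phi=\chi/\rho$ in (4), noting that $\rho\nabla\phi=\nabla\chi-\chi\nabla\log\rho$. Since $\|\nabla P_{\eta^2}\psi\|_\infty\le C_\eta\|\nabla\psi\|_1$, we get

$$\|\nabla P_{(MD)^2}\psi\|_\infty\le C(\eta+M^{-1}+\epsilon_0)D+C_\eta\,\delta|\log\delta|.$$

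Fix $\eta$ and $M$ so that the first term is at most $D/4$ for small $\epsilon_0$. By (2), with $R/M$ large and $\epsilon$ small, we can decrease $\epsilon_0$ so that $\|\nabla\psi-\nabla P_{(MD)^2}\psi\|_\infty\le D/4$. Thus $D\le D/2+C\delta|\log\delta|$. ∎

### 3.2 Estimates at the Diffusive Scale

For the rest of Section 3, $\tau$ is small and $L=|\log\tau|$. Define

$$|\phi|_a=\sum_{i=0}^a\tau^{i/2}\|\nabla^i\phi\|_{L^1},\qquad\|e\|_{-a}=\sup_{|\phi|_a\le1}\langle e,\phi\rangle.$$

From now on $a=2d+3$ and $\|e\|=\|e\|_{-a}$. Roughly, this is the sup norm of a histogram with bins of width $\sqrt\tau$. Multiplication by a fixed smooth function is bounded in these norms, uniformly in $\tau$. We use three further properties.

**(N1)** For $t\ge c\tau$, we have $\|P_te\|_\infty+\sqrt\tau\|\nabla P_te\|_\infty\le C\|e\|$. This follows by testing against the heat kernel.

**(N2)** If $\mu\ge0$ and $\|\mu\|\le C$, then $\int\sup_{B(x,\sqrt\tau)}|\phi|\,d\mu(x)\le C|\phi|_d$. Indeed, testing against a bump shows that cubes of side $\sqrt\tau$ have mass at most $C\tau^{d/2}$, and $W^{d,1}\subset L^\infty$ on each cube.

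**(N3)** If $f\le C$ and $W_\infty(\nu,f)\le\delta\le\sqrt\tau$, then $\nu-f=-\nabla\cdot J$ with $\|J\|_{-d}\le C\delta$. In particular, $\|\nu-f\|\le C\delta/\sqrt\tau$. To see this, let $J$ be the flux along the segments of the coupling and apply (N2).

Let $f_j=P_{s_j\tau}\mu_n$ and $D_n=\max_{i,j}|x^j_{n,i}-x^0_{n,i}|$.

**Lemma 3.5.** *Let $\rho$ be as in Lemma 3.4, and put $\kappa=\|K\|_\infty+\|\nabla\rho\|_\infty$. Fix $q\geq1$, and suppose that*

$$\max(r_N,\tau^q)\le r\le\sqrt\tau L^{-3},\qquad\|\mu_n-\rho\|\le\alpha\le L^{-2}.$$

*Given $\mu_n$, the following hold with probability at least $1-\tau^2$, for all $j$ and all smooth $\phi$:*

$$W_\infty(\nu^j_n,f_j)\le C(Lr+\kappa\tau),\qquad D_n\le CL(\sqrt\tau\alpha+Lr+\kappa\tau),\qquad|\langle\mathcal R_n,\phi\rangle|\le CD_n^2|\nabla^2\phi|_d.$$

*Proof.* For $t$ between the first and last snapshot times, (N1) gives

$$\|P_t\mu_n-\rho\|_\infty\le C(\alpha+\sqrt\tau),\qquad\|\nabla P_t\mu_n\|_\infty\le C\alpha/\sqrt\tau+\kappa.$$

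At time $s_j\tau$, the particles are within $s_j\tau\|K\|_\infty$ of the points $X_i(0)+\sqrt2\,\mathsf B_i(s_j\tau)$. These points are independent and have average law $f_j$, so Lemma 3.3 gives the first bound.

Next, $f_j-f_0=\nabla\cdot\int_{s_0\tau}^{s_j\tau}\nabla P_t\mu_n\,dt$. By (F3), every snapshot is within $\delta=C(\sqrt\tau\alpha+Lr+\kappa\tau)$ of $f_0$ in $W_\infty$. Since $|\log\delta|\le qL$, Lemma 3.4 applies and gives the second bound.

In particular, $D_n\le C\sqrt\tau/L$. Taylor's formula in (1), followed by (N2) for $f_0$, gives the third bound. ∎

The linear part of a step is the convolution operator $A=\sum_jc_jP_{s_j\tau}=g(-\tau\Delta)$. Let $A_l$ be the kernel of $A^l$.

**Lemma 3.6.** *Let $1\le l\le C/\tau$. In the stable case, $\|\nabla^iA_l\|_1\le C(l\tau)^{-i/2}$ for $i\le2$, and $\|A_l\|_\infty\le C(l\tau)^{-d/2}$. In the unstable case, $\|A_l\|_1\le Cl^d\gamma^l$.*

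*Proof.* We work on $\mathbb R^d$ with $\tau=1$, and then rescale and periodize. All derivatives of $g$ decay exponentially.

In the stable case, $g(0)=1$ and $g'(0)=-1$ imply $|g(\lambda)|\le e^{-c\lambda}$. By the product rule, each derivative of $g(\lambda/l)^l$ is bounded by $Ce^{-c\lambda}$, uniformly in $l$. The functions $g(|\xi|^2/l)^l$ are therefore bounded in the Schwartz class, as are their inverse Fourier transforms. This gives the first two bounds.

In the unstable case, the derivatives of $g(|\xi|^2)^l$ up to order $d$ are bounded by $Cl^d\gamma^le^{-c|\xi|^2}$. The $H^d$ norm of a multiplier controls the $L^1$ norm of its kernel. ∎

### 3.3 Proofs of the Error Bounds

*Proof of Theorem 3.1.* Put $r=\max(r_N,\tau)$ and $\varepsilon=r/\sqrt\tau$, so that $\tau\le r\le\varepsilon^2$. We must bound the error by $CL^{12}\varepsilon^2$. Since the torus is bounded, we may assume that $\tau$ is small and $\varepsilon\le L^{-6}$. Parabolic regularity and the maximum principle bound $\|\log\rho_t\|_{C^2}$ and $\|\partial_t^2\rho_t\|_\infty$ on $[0,T+s_m]$.

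*Step 1: Separating the noise.* For $0\le t\le s_m\tau$, let $\mu_{n,t}$ be the simulator's empirical measure at time $t$ of step $n$. Put $e_{n,t}=\mu_{n,t}-\rho_{n\tau+t}$, and order the pairs $(n,t)$ lexicographically. As long as $\|e\|\le1$ at all earlier pairs, Itô's formula gives

$$e_{n,t}=P_te_{n,0}+\Gamma_{n,t}-\nabla\cdot Z_{n,t},$$

where

$$\Gamma_{n,t}=-\int_0^t\nabla\cdot P_{t-v}\big(b[\mu_{n,v}]e_{n,v}+b[e_{n,v}]\rho_{n\tau+v}\big)\,dv,$$

$$Z_{n,t}=\frac{\sqrt2}N\sum_i\int_0^t\mathbf 1_{\{\|e_{n,v}\|\le1\}}\,P_{t-v}\delta_{X_i(v)}\,d\mathsf B_i(v).$$

By Lemma 3.3 and (N3), we can write $e_{0,0}=-\nabla\cdot J_{0,0}$, where $\|J_{0,0}\|_{-d}\le CLr$ with probability at least $1-\tau$. Define

$$J_{n,t}=P_tJ_{n,0}+Z_{n,t},\qquad J_{n+1,0}=\sum_jc_jJ_{n,s_j\tau},\qquad u=e+\nabla\cdot J.$$

Then $u_{0,0}=0$, and (1) gives

$$u_{n,t}=P_tu_{n,0}+\Gamma_{n,t},\qquad u_{n+1,0}=Au_{n,0}+\sum_jc_j\Gamma_{n,s_j\tau}+\mathcal R_n+\mathcal E_n.\tag{5}$$

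Here $\mathcal E_n=\sum_jc_j\rho_{(n+s_j)\tau}-\rho_{(n+1)\tau}$ satisfies $\|\mathcal E_n\|_\infty\le C\tau^2$, because $\sum c_j=\sum c_js_j=1$.

*Step 2: Bounding the noise.* We claim that, with probability at least $1-C\tau$,

$$\|J_{n,t}\|_{-(a-1)}\le CLr\qquad\text{for all }n\le T/\tau\text{ and }t\le s_m\tau.\tag{6}$$

Lemma 3.6 handles the contribution of $J_{0,0}$. Call the remaining part $\widetilde J$. Let $G$ be the kernel of $(1-\tau\Delta)^{-d-1}$. Then

$$\|\widetilde J\|_{-(a-1)}\le C\|G*\widetilde J\|_\infty,\qquad|G|_d\le C,\qquad\|\nabla^iG\|_\infty\le C\tau^{-(d+i)/2}\quad(i\le2).$$

For fixed $(n,t,x)$, the variable $G*\widetilde J_{n,t}(x)$ is a stochastic integral. At time $v$ of step $n-l$, its integrand is the indicator above times $\sqrt2N^{-1}\varphi(x-X_i(v))$, where

$$\varphi=\mathbf 1_{\{v<t\}}P_{t-v}G\quad(l=0),\qquad\varphi=\sum_jc_j\mathbf 1_{\{v<s_j\tau\}}P_{t+s_j\tau-v}A^{l-1}G\quad(l\ge1).$$

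Lemma 3.6 gives $|\varphi|_d\le C$ and $\|\varphi\|_\infty\le C((l+1)\tau)^{-d/2}$. By (N2), the quadratic variation is at most

$$\frac CN\sum_{l\le T/\tau}\tau\,((l+1)\tau)^{-d/2}\le CLr^2.$$

For $d\ge3$, this uses $r\le\sqrt\tau$. By the exponential martingale inequality, for any fixed $q$ we have $|G*\widetilde J_{n,t}(x)|\le C_qLr$ outside an event of probability $\tau^q$.

Increments in $(t,x)$ have quadratic variation at most $\tau^{-C}(|t-t'|+|x-x'|)$. Kolmogorov's criterion therefore bounds the $\frac14$-Hölder constant by $\tau^{-C}$ for all $n$, outside an event of probability $\tau$. A union bound over a grid with $\tau^{-C}$ points proves (6).

*Step 3: The bootstrap.* Set $\alpha=L^2\varepsilon$. Consider the event on which (6) holds, and on which the conclusions of Lemma 3.5, with $\rho=\rho_{n\tau}$, hold at every step $n\le T/\tau$ with $\|e_{n,0}\|\le\alpha$. It has probability at least $1-C\tau$, and we work on it from now on. At those steps, $D_n\le CL^3r$.

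Let $|\phi|_a\le1$, $0\le l\le T/\tau$, and $0<w\le s_m\tau$. For $\varphi=P_wA^l\phi$, Lemma 3.6 and the heat kernel bounds give

$$|\nabla\varphi|_a\le\frac C{\sqrt{l\tau+w}},\qquad|\nabla^2\varphi|_{a-1}\le\frac C{\sqrt{l\tau+w}\sqrt{(l+1)\tau}},\qquad|\nabla^2A^l\phi|_d\le\frac C{(l+1)\tau}.$$

The fields $b[\mu]$ are uniformly smooth. Substituting $e=u-\nabla\cdot J$ and using (6), we find

$$|\langle b[\mu]e+b[e]\rho,\nabla\varphi\rangle|\le C(\|u\|+Lr)|\nabla\varphi|_a+CLr|\nabla^2\varphi|_{a-1}.$$

Integrating in $w$, and using Lemma 3.5 for the remainder, gives

$$\|A^l\Gamma_{n,t}\|\le C\sqrt{\frac\tau{l+1}}\,\sup_{v\le t}\|u_{n,v}\|+\frac{CLr}{l+1},\qquad\|A^l\mathcal R_n\|\le\frac{CL^6\varepsilon^2}{l+1}.$$

Suppose now that $\|e\|\le\alpha$ at all pairs before $(n,t)$. Let $U_k$ be the supremum of $\|u_{k,v}\|$ over $v$ with $(k,v)\le(n,t)$. It is finite by (6). Iterating (5) gives

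$$U_k\le C\sum_{l=0}^k\sqrt{\frac\tau{l+1}}\,U_{k-l}+CL^7\varepsilon^2\qquad(k\le n).$$

Choose a constant $\lambda$ such that $C\sum_{l\ge0}\sqrt{\tau/(l+1)}\,e^{-\lambda l\tau}\le1/2$ for all small $\tau$. Taking the maximum of $e^{-\lambda k\tau}U_k$ shows that $U_k\le CL^7\varepsilon^2$. Hence

$$\|e_{n,t}\|\le CL^7\varepsilon^2+CLr/\sqrt\tau\le CL\varepsilon\le\alpha/2.$$

Since $t\mapsto\|e_{n,t}\|$ is continuous, these bounds propagate to all pairs.

*Step 4: Returning to $W_\infty$.* The distribution $u_{n,0}$ has mean zero, so

$$P_{s_0\tau}(\mu_n-\rho_{n\tau})=\nabla\cdot P_{s_0\tau}\big(\nabla\Delta^{-1}u_{n,0}-J_{n,0}\big).$$

The kernel of $\nabla\Delta^{-1}$ is integrable. By (N1), the vector field on the right is bounded by $CL^7\varepsilon^2$, and (F3) gives $W_\infty(P_{s_0\tau}\mu_n,P_{s_0\tau}\rho_{n\tau})\le CL^7\varepsilon^2$. Finally, Lemma 3.5 and (F3) give

$$W_\infty(\mu_{n+1},P_{s_0\tau}\mu_n)\le CL^3r,\qquad W_\infty(P_{s_0\tau}\rho_{n\tau},\rho_{(n+1)\tau})\le C\tau.$$

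Lemma 3.3 covers $\mu_0$. The exceptional event contributes at most $C\tau$ to the expectation. ∎

*Proof of Theorem 3.2.* Choose $\xi$ so that $\tau|\xi|^2$ tends to a maximizer of $|g|$. Put $g_1=g(\tau|\xi|^2)$ and $\gamma_1=|g_1|$. For small $\tau$ we have $\gamma_1\ge\gamma^{3/4}$, so $\|A_l\|_1\le C\gamma_1^{3l/2}$ by Lemma 3.6. Set

$$r=\tau^{2p+1},\qquad\alpha_n=\tau^p\gamma_1^n,\qquad u_n=\mu_n-1-\tau^pg_1^n\cos(\xi\cdot x).$$

Let $n_*\le CL$ be the last $n$ with $\alpha_n\le L^{-3}$. The estimates below hold outside an event of probability $CL\tau^2\le\tau$.

Lemma 3.3 and (N3) give $\|u_0\|\le C\alpha_0^2$. Let $n\le n_*$, and suppose $\|u_l\|\le\alpha_l$ for all $l<n$. Apply Lemma 3.5 with $\rho=1$, $\kappa=0$, and $\alpha=2\alpha_l$. With (1) and (N3), it gives

$$\|u_{l+1}-Au_l\|\le CLr/\sqrt\tau+CD_l^2/\tau\le CL^2\alpha_l^2.$$

Therefore

$$\|u_n\|\le CL^2\sum_{l\le n}\gamma_1^{3(n-l)/2}\alpha_l^2\le CL^2\alpha_n^2\le C\alpha_n/L,$$

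which closes the induction. At $n=n_*$,

$$|\langle\mu_n-\rho_{n\tau},\cos(\xi\cdot x)\rangle|\ge\alpha_n/2-C\alpha_n/L-\tau^p\ge cL^{-3}.$$

The test function has Lipschitz constant at most $C\tau^{-1/2}$, which proves the claim. ∎

**Remark 3.7.** The speed limit is a property of the finite-difference weights in [15]. Following the Runge–Kutta–Chebyshev idea [14], take $g(\lambda)=\zeta\,T_m(2\zeta-1)$, where $\zeta=e^{-\lambda/(1+2m^2)}$ and $T_m$ is the Chebyshev polynomial. This is a stable timestepper with speed-up $(1+2m^2)/(m+1)$. Theorem 3.1 applies to it, with a constant depending on $m$.

## 4 Spurious Diffusion on the Line

Theorem 3.2 uses prepared initial data and leaves room for convergence at a slower polynomial rate. We now rule this out for independent Brownian particles $dX_i=\sqrt2\,d\mathsf B_i$ on $\mathbb R$. The matchings are given by sorting, so we take $x^j_{n,1}\le\dots\le x^j_{n,N}$. We measure the size of the Euler step by

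$$\|V_n\|_p^p=\frac1N\sum_i|z_{n,i}-x^0_{n,i}|^p.$$

In this section, $L=\lceil\log N\rceil$.

**Theorem 4.1.** *For every unstable timestepper there is $N_0$ such that, for all $N\ge N_0$, all $\tau>0$, and every initial configuration,*

$$\sum_{n<2L^{44}}\mathbb E\|V_n\|_1\ge\sqrt\tau\,L^{-20}.$$

A smooth evolution moves mass by $O(\tau)$ per step. An unstable timestepper keeps moving it by $\sqrt\tau$, up to logarithms, which is the scale of an additional Brownian motion.

**Theorem 4.2.** *Let $\rho_0$ have finite second moment, let $\mu_0$ be the empirical measure of $N$ independent samples from it, and let $\tau=1/n$. For an unstable forward scheme there are $c>0$ and $N_0$ such that, for all $N\ge N_0$ and all $n\ge1$,*

$$\big(\mathbb E\,W_2^2(\mu_n,P_1\rho_0)\big)^{1/2}\ge c\,(\log N)^{-128}.$$

*For an unstable centered scheme and any fixed $\epsilon>0$, the same holds for all $n\le N^{2-\epsilon}$.*

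By comparison, direct simulation from Gaussian data has error $O(\sqrt{\log\log N/N})$ [2]. The restriction in the centered case is mild. When $\tau\ll N^{-2}$, neighboring particles rarely exchange ranks during a burst, and [15, §4.1] already advises against that regime.

We prove Theorem 4.1 by contradiction. If the Euler steps are small on average, there is a space-time window in which they are uniformly small. In that window, the difference between two runs evolves almost linearly, and sampling noise forces it to grow beyond what $N$ particles allow.

By Brownian scaling, we take $\tau=1$ until Section 4.3. We assume throughout that $N$ is large.

### 4.1 Finding a Quiet Window

Let $F_n(x)$ and $F^j_n(x)$ count the particles of $\mu_n$ and $\nu^j_n$ in $(-\infty,x]$. Write

$$F^j_n=P_{s_j}F_n+\xi^j_n.$$

Given $\mu_n$, the noise $\xi^j_n(x)$ is a sum of independent centered indicators. With $X_i(0)$ the atoms of $\mu_n$, Gaussian tail bounds give

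$$\mathbb E\big[\xi^j_n(x)^2\mid\mu_n\big]\le C\sum_ie^{-2|x-X_i(0)|}.\tag{7}$$

**Lemma 4.3.** *Let $N_k$ be the number of particles of $\mu_n$ in $[k,k+1)$. Then*

$$\mathbb E\big[\|\xi^j_n\|_{L^1}\mid\mu_n\big]\le C\sum_{k\in\mathbb Z}\sqrt{N_k}\le CN\,\mathbb E\big[\|V_n\|_1\mid\mu_n\big].$$

*Proof.* Condition on $\mu_n$. By (7), $\mathbb E|\xi^j_n(x)|\le C\sum_k\sqrt{N_k}\,e^{-|x-k|}$. Integrating gives the first inequality.

For the second, resample the Brownian increments after the second-latest snapshot, and mark the result with a tilde. Only snapshot $m$ changes, so $z_{n,i}-\tilde z_{n,i}=c_m(x^m_{n,i}-\tilde x^m_{n,i})$. By (F1),

$$|c_m|\,\mathbb E\|F^m_n-\widetilde F^m_n\|_{L^1}\le2N\,\mathbb E\|V_n\|_1.$$

Fix $x\in[k,k+1)$ with $N_k\ge1$. The variable $F^m_n(x)-\widetilde F^m_n(x)$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Each particle that starts in $[k,k+1)$ contributes a nonzero term with probability at least $c$. The variance is thus some $v\ge cN_k$, and the fourth moment is at most $v+3v^2$. By Hölder's inequality, the first absolute moment is at least $v^{3/2}(v+3v^2)^{-1/2}\ge c\sqrt{N_k}$. Integrate in $x$. ∎

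Put $n_0=L^{44}$ and $\ell=L^5$. For a center $x_0$, define

$$\omega(x)=e^{-|x-x_0|/\ell},\qquad\|w\|_\omega=\|\omega w\|_{L^2}.$$

**Lemma 4.4.** *Suppose $\sum_{n<2L^{44}}\mathbb E\|V_n\|_1<L^{-20}$. There are deterministic $x_0\in\mathbb R$, $\Lambda\ge1$, and $\mathcal I\subset\{1,\dots,N\}$ such that, with probability at least $1-C/L$, the following hold for $n_0\le n\le n_0+L^2$.*

*(a) We have $N\mu_n([x_0-\ell,x_0+\ell])\ge\Lambda\ell/2$ and $N\int\omega^2d\mu_n\le C\Lambda\ell$.*

*(b) For $i\in\mathcal I$ and all $j$, we have $|x^j_{n,i}-z_{n,i}|\le C/\ell$.*

*(c) For $i\notin\mathcal I$, the points $x^0_{n,i},\dots,x^m_{n,i},z_{n,i}$ lie in a single component of $\{|x-x_0|\ge L^7\}$.*

*Proof.* We have $\|F_{n+1}-F^0_n\|_{L^1}\le N\|V_n\|_1$. Lemma 4.3 and the $L^1$-contractivity of $P_t$ then give

$$\mathbb E\|F_n-P_{ns_0}F_0\|_{L^1}\le CNL^{-20}\qquad(n<2L^{44}).$$

Let $\bar F=P_{n_0s_0}F_0$, and let $\mathcal F$ be the list of the $O(L^2)$ functions $F_n,F^j_n$ with $n_0\le n\le n_0+L^2$. Since $\|\partial_tP_tF_0\|_{L^1}=\|\partial_x^2P_tF_0\|_{L^1}\le CN/\sqrt t$, each $F\in\mathcal F$ satisfies $\mathbb E\|F-\bar F\|_{L^1}\le CNL^{-20}$. Hence

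$$\Theta:=|\bar F''|+\sum_{F\in\mathcal F}\mathbb E|F-\bar F|\qquad\text{satisfies}\qquad\int\Theta\le CL^{-18}\int\bar F'.$$

Tile $\mathbb R$ by intervals of length $8L^7$. The same inequality holds on at least one tile $I$. Let $x_0$ be its center, and let $\Lambda>0$ be the mean of $\bar F'$ over $I$. Then $\int_I\Theta\le CL^{-11}\Lambda$. In particular, $\Lambda/2\le\bar F'\le2\Lambda$ on $I$.

Suppose a nondecreasing $F$ differs from $\bar F$ by more than $\Lambda/\ell$ at a point within $3L^7$ of $x_0$. Monotonicity then gives $\int_I|F-\bar F|\ge\Lambda/(4\ell^2)=\Lambda L^{-10}/4$. By Markov's inequality, with probability at least $1-C/L$,

$$|F(x)-\bar F(x)|\le\Lambda/\ell\qquad\text{for all }F\in\mathcal F\text{ and }|x-x_0|\le3L^7.\tag{8}$$

The lower bound in (a) follows from (8). It implies that $F_n$ has a jump, of size at least $1$, within $\ell$ of $x_0$. Since $\bar F$ is continuous, $2\Lambda/\ell\ge1$, and so $\Lambda\ge1$. By (8), unit intervals in this region contain at most $3\Lambda$ particles, while $\omega^2\le1/N$ outside it. This proves (a).

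Let $\mathcal I$ be the set of integers between $\bar F(x_0-2L^7)$ and $\bar F(x_0+2L^7)$. For $i\in\mathcal I$, (8) gives $|x^j_{n,i}-\bar F^{-1}(i)|\le3/\ell$ for every $j$. This proves (b).

For $i\notin\mathcal I$, (8) places all the $x^j_{n,i}$ on the same side of $x_0$, at distance at least $2L^7-1$. Outside an event of probability $CNL^2e^{-cL^2}$, no Brownian particle moves more than $L$ between two snapshots of one step in the window. Sorting is a contraction in the sup norm, so $|z_{n,i}-x^0_{n,i}|\le CL$. This proves (c). ∎

### 4.2 Comparing Two Runs

Mark a second run with primes, and put

$$w^j_n=F^j_n-F'^j_n,\qquad y_n=\sum_jc_jw^j_n,\qquad q_n=F_{n+1}-F'_{n+1}-y_n.$$

It is not enough to know that the nonlinear term $q_n$ is small, since a small term could still cancel the much smaller sampling noise. We need it to be small relative to the difference between the runs. Sorting gives such a bound with no discretization error.

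**Lemma 4.5.** *If both runs satisfy (b) and (c) at step $n$, then for $s\in\{s_0,\dots,s_m\}$,*

$$\|P_sq_n\|_\omega\le\frac C\ell\sum_j\|w^j_n\|_\omega+\frac1N.$$

*Proof.* Drop the index $n$. Fix $x$, let $\phi=p_s(x-\cdot)$, and let $\Phi$ be a primitive of $\phi$. For $\mathbf x=(x^0,\dots,x^m)$, set

$$\Xi(\mathbf x)=\Phi\Big(\sum_jc_jx^j\Big)-\sum_jc_j\Phi(x^j).$$

Then $P_sq(x)=\sum_i\big(\Xi(\mathbf x_i')-\Xi(\mathbf x_i)\big)$.

Let $i\in\mathcal I$. Condition (b) is convex, so it holds along the segment from $\mathbf x_i$ to $\mathbf x_i'$. On that segment,

$$|\partial_j\Xi|=|c_j|\,\Big|\phi\Big(\sum_lc_lx^l\Big)-\phi(x^j)\Big|\le\frac C\ell\,e^{-|x-x^j|}.$$

Consequently,

$$|\Xi(\mathbf x_i')-\Xi(\mathbf x_i)|\le\frac C\ell\sum_j\Big|\int_{x^j_i}^{x'^j_i}e^{-|x-v|}\,dv\Big|.$$

Both lists are sorted. For almost every $v$, the number of ranks $i$ for which $v$ lies between $x^j_i$ and $x'^j_i$ is therefore exactly $|w^j(v)|$.

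For $i\notin\mathcal I$, condition (c) bounds both $|\Xi(\mathbf x_i)|$ and $|\Xi(\mathbf x'_i)|$ by $C\int_{|v-x_0|\ge L^7}\phi(v)\,dv$. Summing over $i$ gives

$$|P_sq|\le Ce^{-|\cdot|}*\Big(\frac1\ell\sum_j|w^j|+N\mathbf 1_{\{|\cdot-x_0|\ge L^7\}}\Big).$$

This convolution is bounded in $\|\cdot\|_\omega$, and the indicator has norm $\sqrt\ell\,e^{-L^2}$. ∎

*Proof of Theorem 4.1.* Suppose the conclusion fails, so that Lemma 4.4 applies. Let the two runs agree up to $\mu_{n_0}$ and use independent noise afterwards. Each has the original law. Hence the event $\Omega$ that both satisfy (a)–(c) has probability at least $1-C/L$.

Renumber step $n_0$ as step $0$. Put $\zeta^j_n=\xi^j_n-\xi'^j_n$ and $\zeta_n=\sum_jc_j\zeta^j_n$. With $A=\sum_jc_jP_{s_j}$, we have

$$w^j_0=\zeta^j_0,\qquad w^j_{n+1}=P_{s_j}(y_n+q_n)+\zeta^j_{n+1},\qquad y_{n+1}=A(y_n+q_n)+\zeta_{n+1}.\tag{9}$$

*Step 1: An upper bound on growth.* The norm of $A$ on $L^2$ is $\gamma$. The kernel of $\omega A\omega^{-1}-A$ is bounded by $C\ell^{-1}e^{-|x-x'|}$, so $\|Aw\|_\omega\le(\gamma+C/\ell)\|w\|_\omega$. Choose $C_1$ with $\sum_j\|P_{s_j}w\|_\omega\le C_1\|w\|_\omega$, and define

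$$E_n=\max\Big(\|y_n\|_\omega,\ \frac1{C_1}\sum_j\|w^j_n\|_\omega\Big),\qquad\sigma_n=1+\sum_j\|\zeta^j_n\|_\omega,\qquad\Sigma=\sum_{n=0}^{L^2}\gamma^{-n}\sigma_n.$$

On $\Omega$, (9) and Lemma 4.5 give $E_0\le C\sigma_0$ and $E_{n+1}\le(\gamma+C/\ell)E_n+C\sigma_{n+1}$. Since $L^2\le\ell$,

$$E_n\le C\gamma^n\Sigma\qquad(n\le L^2).\tag{10}$$

*Step 2: The noise in the most unstable mode must cancel.* Choose $\theta>0$ such that $g_*=g(\theta^2)$ has modulus $\gamma$. Let $\phi_*=\omega^2e^{\mathrm i\theta x}$. Since $Ae^{\mathrm i\theta x}=g_*e^{\mathrm i\theta x}$, we have $|A\phi_*-g_*\phi_*|\le C\omega^2/\ell$. Also, $\int|w|\omega^2\le\sqrt\ell\,\|w\|_\omega$ for every $w$.

Put $Y_n=\int y_n\phi_*$. On $\Omega$, (9) and Lemma 4.5 give

$$\Big|Y_{n+1}-g_*Y_n-\int\zeta_{n+1}\phi_*\Big|\le C\ell^{-1/2}E_n+C\sqrt\ell/N.$$

Divide by $g_*^{n+1}$ and sum over $n<L^2$. The terminal term is negligible, because $|Y_{L^2}|\le CN\ell$ and $\gamma^{L^2}$ exceeds every power of $N$. Using (10), $\Sigma\ge1$, and $L^2\ell^{-1/2}=L^{-1/2}$, we conclude that

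$$|\mathcal M|\le CL^{-1/2}\,\Sigma\quad\text{on }\Omega,\qquad\text{where }\ \mathcal M=\sum_{n=0}^{L^2}g_*^{-n}\int\zeta_n\phi_*.\tag{11}$$

*Step 3: The noise does not cancel.* In the definitions of $\mathcal M$ and $\Sigma$, multiply $\zeta^j_n$ by the indicator that both runs satisfy (a) at step $n$. This changes nothing on $\Omega$. The indicator is known at the start of step $n$, so the terms of $\mathcal M$ remain martingale differences. By (7) and (a),

$$\mathbb E\,\Sigma\le C\sqrt{\Lambda\ell}.\tag{12}$$

Let $\Phi_*$ be a primitive of $\phi_*$. In terms of the unsorted Brownian particles of step $n$,

$$\int\sum_jc_j\xi^j_n\,\phi_*=-\sum_i\big(S_i-\mathbb E[S_i\mid\mu_n]\big),\qquad S_i=\sum_jc_j\Phi_*(X_i(s_j)).$$

Given $\mu_n$, the $S_i$ are independent. Since $|\Phi_*(x+t)-\Phi_*(x)|\le\omega^2(x)|t|e^{|t|}$, their second and fourth central moments are at most $C\omega^2(X_i(0))$. By (a) and Minkowski's inequality,

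$$\mathbb E|\mathcal M|^4\le C(\Lambda\ell)^2.$$

If $x=X_i(0)$ is within $\ell$ of $x_0$, then

$$S_i=\Phi_*(x)+\frac{\omega^2(x)e^{\mathrm i\theta x}}{\mathrm i\theta}\Big(\sum_jc_je^{\mathrm i\theta\sqrt2\,\mathsf B_i(s_j)}-1\Big)+O(1/\ell),$$

with the error measured in $L^2(\mathbb P)$. The variable in parentheses has a fixed law, and it is not constant because $c_m\ne0$. So $S_i$ has conditional variance at least $c$. By (a), there are at least $\Lambda\ell/2$ such particles. Orthogonality of martingale differences, keeping only the term $n=0$, gives

$$\mathbb E|\mathcal M|^2\ge c\Lambda\ell.$$

The Paley–Zygmund inequality now yields $\mathbb P(|\mathcal M|\ge c\sqrt{\Lambda\ell})\ge c$. But (11), (12), and Markov's inequality bound this probability by $C/L+CL^{-1/2}$. This is a contradiction for large $N$. All constants depend only on the timestepper. ∎

### 4.3 From Large Euler Steps to Excess Variance

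*Proof of Theorem 4.2.* We return to the original units. Let $M_l=\mathbb E\int x^2d\mu_l$. Testing (1) against $x^2$ gives

$$M_{l+1}=M_l+2\tau+\mathbb EQ_l,\qquad Q_l=\|V_l\|_2^2-\sum_jc_jW_2^2(\nu^0_l,\nu^j_l).\tag{13}$$

Matching particles by their Brownian labels shows that $\mathbb EW_2^2(\nu^0_l,\nu^j_l)\le C\tau$. Thus $\mathbb E|Q_l|\le C\tau$, and $M_l\le C$ for $l\le n$. We claim that

$$\mathbb EQ_l\ge c\,\mathbb E\|V_l\|_2^2-C\tau\vartheta,\tag{14}$$

where $\vartheta=0$ for the forward scheme and $\vartheta=(N\sqrt\tau)^{-1/6}\le N^{-\epsilon/12}$ for the centered scheme.

For the forward scheme, $Q_l=(1-h/H)\|V_l\|_2^2$. Instability forces $H>h$, since otherwise both weights are nonnegative. This proves (14) in that case.

For the centered scheme, let $f_j=P_{s_j\tau}\mu_l$, and let $N_k$ count the particles of $\mu_l$ in $\sqrt\tau\,[k,k+1)$. The Cauchy–Schwarz inequality with weights $1+\tau k^2$, together with $M_l\le C$, gives $\mathbb E\sum_k\sqrt{N_k}\le C\sqrt N\tau^{-1/4}$. By Lemma 4.3,

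$$\mathbb EW_1(\nu^j_l,f_j)\le C\sqrt\tau\,(N\sqrt\tau)^{-1/2}.$$

Comparing both measures with $\mu_l$ gives $\mathbb EW_4^4(\nu^j_l,f_j)\le C\tau^2$. By (F1) and Hölder's inequality,

$$\mathbb EW_2^2(\nu^j_l,f_j)\le(\mathbb EW_1)^{2/3}(\mathbb EW_4^4)^{1/3}\le C\tau\vartheta^2.$$

The snapshots other than the base come in pairs $\nu_l^-,\nu_l^+$, symmetric in time about the base. They have opposite weights, and the later weight is positive. The heat semigroup contracts $W_2$, so $W_2(f_0,f_+)\le W_2(f_-,f_0)$. The triangle inequality then gives

$$\mathbb EW_2^2(\nu^0_l,\nu^+_l)\le\mathbb EW_2^2(\nu^0_l,\nu^-_l)+C\tau\vartheta,$$

which proves (14).

Next, we show that

$$\sum_{l<n}\mathbb E\|V_l\|_2^2\ge cL^{-128}.\tag{15}$$

If $n\ge2L^{44}$, there are at least $n/(4L^{44})$ disjoint blocks of $2L^{44}$ steps. By the Markov property, Theorem 4.1, and Cauchy–Schwarz, each block contributes at least $\tau L^{-40}/(2L^{44})$. Since $n\tau=1$, this gives (15).

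If $n<2L^{44}$, we use $s_0<1$. By (13) and (14), for large $N$,

$$c\tau\le M_{l+1}-\mathbb E\int x^2d\nu^0_l\le C\big(\mathbb E\|V_l\|_2^2\big)^{1/2}.$$

The sum in (15) is then at least $c\tau\ge cL^{-44}$.

Finally, $P_1\rho_0$ has second moment $M_0+2$. Equations (13)–(15) give $M_n-(M_0+2)\ge cL^{-128}$ for large $N$. Therefore

$$\big(\mathbb EW_2^2(\mu_n,P_1\rho_0)\big)^{1/2}\ge\sqrt{M_n}-\sqrt{M_0+2}\ge cL^{-128}.\qquad∎$$

### 4.4 Additional Considerations

**Final recovery.** The algorithm of [15] may end with an extra period of direct simulation. This adds the same amount to the computed and true second moments, so it does not remove the excess in Theorem 4.2.

**The published parameters.** In the proof of Proposition 2.2, the centered scheme has $\sigma(\lambda)\le\lambda e^{kh\lambda}$. It is therefore stable whenever $H<eH_R$. The chemotaxis and Burgers parameters in [15], with speed-ups $20/11$ and $32/15$, satisfy this condition. The Langevin parameters have speed-up $16/3$ and are unstable. That experiment takes only seven Euler steps, so its success does not conflict with our asymptotic results. Theorem 3.2 shows that refining the step while keeping those ratios does not give a uniformly first-order method.

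**What is not proved.** Convergence is established on the torus, where the density is bounded below. We do not prove that stable schemes converge on $\mathbb R^d$, where the tails contain few particles. The logarithmic lower bound is established only on the line, since Lemma 4.5 relies on sorting. We do not treat timesteppers with $\gamma=1$ for which $|g|$ returns to $1$ at a positive frequency. The exponents $12$ and $128$ are not optimized, and we do not know whether the error in Theorem 4.2 stays bounded away from zero when $\tau$ is a negative power of $N$.
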